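\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{times}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\sopt}{\sigma^2_{\mathrm{opt}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The limits of closed forms for the optimal sub-Gaussian\\ variance proxy of $N$-mass distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

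\begin{document}
\maketitle

\begin{abstract}
We determine when the optimal sub-Gaussian variance proxy of a finitely supported distribution, whose atoms and masses depend algebraically on a parameter, has a closed form. Closed forms may use elementary functions, integrals, the Lambert function, and solutions of linear or first-order algebraic differential equations. We prove that any closed form is, on a subinterval, either the variance or a Kearns--Saul type quotient $A/\ln B$ of algebraic functions $A$ and $B$.
For three equally spaced atoms, we find the exact domain of the formula of Atouani, Marchal and Arbel, and show that no closed form exists along any segment of distributions outside it. On every other support of at least three points, the optimal variance proxy has no closed form as a function of the mass transferred between any two atoms.
\end{abstract}

\section{Introduction}\label{sec:intro}

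Sub-Gaussian random variables go back to \citet{kahane} and \citet{bk}. Their tails are controlled by a single constant, which enters the exponent of the resulting concentration inequalities. It is therefore natural to ask for its best value.

\begin{definition}[Optimal variance proxy]
For a bounded random variable $X$ with mean $\mu$, the optimal variance proxy $\sopt(X)$ is the least $\sigma^2$ such that $\E[e^{\lambda(X-\mu)}]\le e^{\lambda^2\sigma^2/2}$ for every real $\lambda$. It is at least $\Var[X]$, and $X$ is strictly sub-Gaussian if the two are equal.
\end{definition}

This constant has been characterized for Beta and Dirichlet laws \citep{ma} and for general bounded laws \citep{amn}, and computed for truncated Gaussian and exponential laws \citep{bma}. For the Bernoulli law of parameter $p$, it equals
\[
\frac{1-2p}{2\ln((1-p)/p)}
\]
\citep{ks,berend,bm}. Recently, \citet{ama} treated the law with masses $p_1$, $p_3$, $p_2$ at $-1$, $0$, $1$. They proved that $\sopt$ is equal to
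\begin{equation}\label{eq:star}
s_*:=\frac{2(p_2-p_1)}{\ln(p_2/p_1)}
\end{equation}
when $p_3\le4\sqrt{p_1p_2}$. Elsewhere, including the symmetric case $p_1=p_2<\frac16$, their description involves the root of a transcendental equation. They expect the general problem with unequal spacing or more atoms to be ``essentially intractable''. We give this expectation a precise meaning and prove it, and we find exactly how far \eqref{eq:star} extends.

Our tools come from differential algebra. \citet{ros69} gave a criterion that excludes Liouvillian solutions of transcendental equations. \citet{zs} recently applied it to another optimal value, the relative entropy of entanglement. We use the differential forms of \citet{ax} and \citet{ros76}; see \citet{jk} for recent developments. Our class of closed forms is larger than the Liouvillian one, and is modeled on the towers used by \citet{nishioka} for the first Painlev\'e equation. To our knowledge, no impossibility result of this kind was available for variance proxies.

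\paragraph{Contributions and outline.}
Section~\ref{sec:charac} characterizes the algebraic one-parameter families of $N$-mass distributions whose optimal variance proxy has a closed form on some interval (Theorem~\ref{thm:main}). Section~\ref{sec:three} applies this to three atoms. For equal spacing, we obtain the exact domain of \eqref{eq:star}, which is strictly larger than the known one, and we exclude closed forms along every segment outside it (Theorem~\ref{thm:equal}). For unequal spacing, we exclude them along every segment (Theorem~\ref{thm:unequal}). Section~\ref{sec:N} shows that with four or more atoms, a closed form along a segment must be affine, and that there is none when mass moves between two atoms (Theorem~\ref{thm:N}). Thus two points and three equally spaced points are the only supports that admit a formula on an open set of masses. We also treat the discrete uniform law with one displaced atom (Theorem~\ref{thm:uniform}). Section~\ref{sec:sharp} gives examples showing that the hypotheses are needed.

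\section{Characterization of closed-form variance proxies}\label{sec:charac}

Let $X$ have atoms $x_1<\dots<x_N$ with positive masses $p_1,\dots,p_N$, where $N\ge2$. Set
\[
K(\lambda):=\ln\E[e^{\lambda X}],\qquad h(\lambda):=\frac{2(K(\lambda)-\mu\lambda)}{\lambda^2},\qquad h(0):=\Var[X].
\]
The function $h$ is positive and analytic, and tends to $0$ at infinity. Hence $s:=\sopt(X)$ is its maximum, as in \citet{amn}. If $X$ is strictly sub-Gaussian, then $h'(0)=0$, so its third cumulant vanishes. We call a nonzero maximizer of $h$ a \emph{contact point}. Every contact point satisfies
\begin{equation}\label{eq:contact}
K(\lambda)=\mu\lambda+\tfrac12s\lambda^2,\qquad K'(\lambda)=\mu+s\lambda .
\end{equation}

All intervals below are open and nonempty unless stated otherwise. For an interval $J$, let $\M(J)$ be the field of functions of $t$ that are meromorphic in some complex neighborhood of $J$. A subfield is \emph{differential} if it is stable under $d/dt$. We write $\td$ for transcendence degree.

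\begin{definition}[Closed forms]\label{def:closed}
A function has a closed form on $J$ if it agrees on $J$ with an element of the last field of a tower of differential fields
\[
\CC(t)=F_0\subset F_1\subset\dots\subset F_n\subset\M(J)
\]
in which each step is of one of two types:
\begin{enumerate}
\item[(I)] $\td(F_j/F_{j-1})\le1$;
\item[(II)] $F_j$ is generated over $F_{j-1}$ by a fundamental system of solutions of a homogeneous linear differential equation with coefficients in $F_{j-1}$, and by their derivatives.
\end{enumerate}
\end{definition}

Closed forms persist when $J$ is shrunk. Type (I) allows roots of polynomials and solutions of first-order algebraic differential equations. It thus covers exponentials, logarithms, antiderivatives, and composition with the Lambert function or an elliptic function. Type (II) adds composition with Bessel or hypergeometric functions with constant parameters. These operations may be nested any finite number of times.

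\begin{definition}[Algebraic families]
A family $(X_t)_{t\in I}$ of $N$-mass distributions is algebraic if its atoms $x_i(t)$ and masses $p_i(t)$ are real-analytic on the interval $I$ and algebraic over $\R(t)$. We write $s(t):=\sopt(X_t)$.
\end{definition}

Replacing $X_t$ by $(X_t-x_1)/(x_2-x_1)$ divides $s$ by the algebraic function $(x_2-x_1)^2$. We may therefore normalize $x_1=0$ and $x_2=1$. Moreover, the set of $t$ for which $X_t$ is not strictly sub-Gaussian is open. On any given interval, then, either $s$ is the variance throughout, or the following theorem applies to a subinterval.

\begin{theorem}[Characterization of closed forms]\label{thm:main}
Let $(X_t)_{t\in I}$ be an algebraic family with $x_1=0$ and $x_2=1$, no member of which is strictly sub-Gaussian. The following are equivalent.
\begin{enumerate}
\item[(i)] The function $s$ has a closed form on some subinterval.
\item[(ii)] The atoms do not depend on $t$, and on some subinterval there are an analytic contact point $\lambda(t)$ and a real constant $c$ such that
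\begin{equation}\label{eq:special}
\E\big[e^{\lambda(t)(X_t-c)}\big]=1 .
\end{equation}
\item[(iii)] On some subinterval, $s=A/\ln B$ for real algebraic functions $A$ and $B>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:charac}. The force of (ii) is that $c$ does not depend on $t$. By \eqref{eq:contact}, condition \eqref{eq:special} gives
\begin{equation}\label{eq:formula}
s=\frac{2(c-\mu)}{\lambda},\qquad K'(\lambda)-c=c-\mu\ne0 .
\end{equation}
The Bernoulli formula corresponds to $c=\frac12$, and the binomial family on $\{0,\dots,N-1\}$ to $c=\frac{N-1}2$. In \eqref{eq:star}, $c$ is the middle atom.

Condition (ii) can be made explicit for mixtures. A \emph{segment} is a family with fixed atoms and positive masses $p+tv$, where $v\ne0$ and $\sum_iv_i=0$. No normalization is needed here, because \eqref{eq:special} keeps its form under constant affine changes of $X_t$.

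\begin{proposition}[Case of a segment]\label{prop:segment}
Suppose that, along a segment, $s$ has a closed form on $J$. Then one of the following holds.
\begin{enumerate}
\item[(a)] Every $X_t$ with $t\in J$ is strictly sub-Gaussian, and $\sum_iv_ix_i=0$.
\item[(b)] Equation \eqref{eq:special} holds on a subinterval of $J$ for a constant contact point $\lambda$, and $\sum_iv_ie^{\lambda x_i}=0$.
\item[(c)] Equation \eqref{eq:special} holds on a subinterval of $J$ for a contact point $\lambda(t)$, and the support is contained in $\{c-a,c,c+a\}$ for some $a>0$.
\end{enumerate}
In cases (a) and (b), $s$ is affine on $J$. If $N=3$, then (a) forces the support to be $\{\mu-a,\mu,\mu+a\}$ for some $a>0$, and (b) implies (c).
\end{proposition}

\section{Application to 3-mass distributions}\label{sec:three}

\subsection{Equally spaced atoms}

We use the labeling of \citet{ama}: the masses at $-1$, $0$, $1$ are $p_1$, $p_3$, $p_2$. We extend \eqref{eq:star} by $s_*=2p_1$ when $p_1=p_2$. Let $\mathcal R$ consist of the laws with $p_1=p_2\ge\frac16$, together with the laws with $p_1\ne p_2$ and
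\begin{equation}\label{eq:region}
(p_2-p_1)\ln\frac{p_2}{p_1}+4\ln\big(p_3+2\sqrt{p_1p_2}\big)\le0 .
\end{equation}

\begin{theorem}[Exact domain of the closed form]\label{thm:equal}
For 3-mass distributions on $\{-1,0,1\}$:
\begin{enumerate}
\item[(i)] $\sopt\ge s_*$, with equality if and only if the law belongs to $\mathcal R$;
\item[(ii)] along a segment disjoint from $\mathcal R$, $\sopt$ has no closed form on any interval.
\end{enumerate}
In particular, for $p_1=p_2=p$, the function $p\mapsto\sopt$ has no closed form on any subinterval of $(0,\frac16)$.
\end{theorem}

The proof is in Appendix~\ref{app:three}. The region $\mathcal R$ strictly contains the region $p_3\le4\sqrt{p_1p_2}$. For example, $(p_1,p_2)=(0.01,0.64)$ has $p_3=0.35>0.32=4\sqrt{p_1p_2}$, while the left side of \eqref{eq:region} is about $-0.073$.

\begin{remark}
Part (i) also corrects Theorem 3.5 of \citet{ama}. For $p_2\ge p_1$ and $p_3>4\sqrt{p_1p_2}$, that statement returns $s_*$ whenever $\lambda K'(\lambda)-2K(\lambda)+\mu\lambda$ has no positive zero. This function vanishes to second order at $0$ and has second derivative $\lambda K'''(\lambda)$. At $(p_1,p_2)=(0.01,0.49)$, formula \eqref{eq:third} below gives $K'''<0$ on $(0,\infty)$, so there is no positive zero. Yet $s_*\approx0.247$ is smaller than the variance $0.2696$. We do not use that statement.
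\end{remark}

\subsection{Unequally spaced atoms}

\begin{theorem}[No closed form for unequal spacing]\label{thm:unequal}
Fix three atoms that are not equally spaced. Along every segment, $\sopt$ has no closed form on any interval.
\end{theorem}

\begin{proof}
For $N=3$, each case of Proposition~\ref{prop:segment} forces equal spacing.
\end{proof}

\section{Application to $N$-mass distributions}\label{sec:N}

\begin{theorem}[Four or more atoms]\label{thm:N}
Fix $N\ge4$ atoms, equally spaced or not.
\begin{enumerate}
\item[(i)] If $\sopt$ has a closed form on an interval of a segment, then it is affine on that interval.
\item[(ii)] Along a segment on which only two masses vary, $\sopt$ has no closed form on any interval.
\end{enumerate}
\end{theorem}

\begin{proof}
Case (c) of Proposition~\ref{prop:segment} is impossible, which gives (i). If only $p_i$ and $p_j$ vary, then $v_i=-v_j\ne0$. Case (a) would give $x_i=x_j$, and case (b) would give $e^{\lambda x_i}=e^{\lambda x_j}$ with $\lambda\ne0$.
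\end{proof}

Thus $\sopt$, viewed as a function of $p_1,\dots,p_{N-1}$, has no closed form in any one of these variables, whatever values the others take.

The uniform law on $\{1,\dots,N\}$ has $\sopt=(N^2-1)/12$ \citep[Theorem 4.1]{ama}. No formula extends this when the last atom is moved.

\begin{theorem}[Uniform distribution with a displaced atom]\label{thm:uniform}
Let $N\ge3$, and let $X_t$ be uniform on $\{1,\dots,N-1,t\}$ for $t>N-1$. Then $\sopt(X_t)$ has no closed form on any interval.
\end{theorem}

\begin{proof}
The third cumulant is a cubic polynomial in $t$ with leading coefficient $(N-1)(N-2)/N^3$. So only finitely many $X_t$ are strictly sub-Gaussian. On an interval avoiding these values, Theorem~\ref{thm:main} applies to $X_t-1$. Condition (ii) fails because an atom moves.
\end{proof}

\section{Sharpness of the results}\label{sec:sharp}

Definition~\ref{def:closed} admits all algebraic differential equations of first order. The impossibility results become false if second-order equations are admitted too.

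\begin{proposition}[Second order suffices for integer atoms]
Consider an algebraic family with fixed integer atoms. Every subinterval of $I$ contains an interval on which $s$, $s'$ and $s''$ are algebraically dependent over $\CC(t)$.
\end{proposition}

\begin{proof}
We may assume that no member is strictly sub-Gaussian. Take $\lambda(t)$ and $j$ from Lemma~\ref{lem:analytic}, and put $L=\CC(t,p_1,\dots,p_N,\lambda,e^\lambda)$. This field contains every partial derivative of $K$ of positive order, evaluated at $(t,\lambda(t))$. By \eqref{eq:contact}, it also contains $K(\lambda)=\frac12\lambda(K'(\lambda)+\mu)$. So it contains the values of $h$ and of all its partial derivatives. In particular, it contains $s$ and $\lambda'=-\partial_t\partial_\lambda^jh/\partial_\lambda^{j+1}h$. Thus $L$ is a differential field containing $s$, and $\td(L/\CC(t))\le2$.
\end{proof}

\begin{remark}[The affine case occurs]
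Add a Rademacher variable to an independent variable with masses $t$, $1-2t$, $t$ at $-2$, $0$, $2$. This gives a segment on $\{-3,-1,1,3\}$. For $\frac16<t<\frac12$, both summands are strictly sub-Gaussian. Hence so is their sum, and $s=1+8t$.
\end{remark}

\begin{remark}[The parametrization must be algebraic]
Consider the symmetric 3-mass law with $p<\frac16$. Let $\lambda$ be a contact point, $\kappa=K(\lambda)>0$, and $a=\frac\lambda2\coth\frac\lambda2>1$. Then \eqref{eq:contact} gives $\kappa=a(1-e^{-\kappa})$. With $W_0$ the principal branch of the Lambert function,
\[
\kappa=a+W_0(-ae^{-a}),\qquad p=\frac{e^\kappa-1}{2\cosh\lambda-2},\qquad \sopt=\frac{2\kappa}{\lambda^2}.
\]
So $p$ and $\sopt$ both have closed forms in $\lambda$, although $\sopt$ has none in $p$.
\end{remark}

\begin{remark}[Segments cannot be replaced by algebraic curves]
Every nonempty open set of laws on $\{-1,0,1\}$ outside $\mathcal R$ contains an algebraic arc along which $\sopt$ has a closed form. To see this, shrink the set so that the third cumulant does not vanish. The proof of Lemma~\ref{lem:analytic} also works with two parameters, and gives an analytic contact point on some ball. There the function $K(\lambda)/\lambda$ is not constant, by Theorems~\ref{thm:main} and~\ref{thm:equal}. It therefore takes a rational value $c\ne0$ along some analytic arc. For this $c$ and each $\lambda\ne0$, the two linear equations \eqref{eq:linear} in the masses are independent, as shown in the proof of Proposition~\ref{prop:segment}. They determine the masses as algebraic functions of $e^\lambda$. So the arc is algebraic, and it satisfies Theorem~\ref{thm:main}(ii) when parametrized by one of the masses.
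\end{remark}

\section{Discussion}

On a fixed finite support, the Kearns--Saul formula and formula \eqref{eq:star} on $\mathcal R$ are, up to affine changes of the variable, the only formulas that hold on an open set of masses and have a closed form in each mass. In this sense, the implicit equations and numerical root finding used by \citet{ama} cannot be avoided.

Our results concern exact formulas for functions. They give no lower bound on the cost of numerical approximation, and they do not decide the arithmetic nature of $\sopt$ for an individual distribution. The Beta family, in which the parameters of a hypergeometric function vary, is also outside their scope.

\appendix

\section{Proofs for Section~\ref{sec:charac}}\label{app:charac}

We establish four lemmas, and then prove Theorem~\ref{thm:main} and Proposition~\ref{prop:segment}.

\begin{lemma}[Analytic contact point]\label{lem:analytic}
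Suppose that no member of an algebraic family is strictly sub-Gaussian. Then every subinterval of $I$ contains an interval carrying an analytic contact point $\lambda(t)$, along which $\partial_\lambda^jh=0\ne\partial_\lambda^{j+1}h$ for some fixed $j\ge1$.
\end{lemma}

\begin{proof}
The function $h(t,\lambda)$ is analytic on $I\times\R$, and is nonconstant in $\lambda$ for each $t$. So every maximizer lies in one of the sets $\{\partial_\lambda^jh=0\ne\partial_\lambda^{j+1}h\}$ with $j\ge1$. By the implicit function theorem, each such set is a countable union of graphs of analytic functions $\phi$ over compact intervals. For each $\phi$, the set of $t$ at which $\phi(t)$ maximizes $h(t,\cdot)$ is closed. These countably many closed sets cover $I$. By Baire's theorem, one of them contains an interval inside the given subinterval. There $\phi$ does not vanish, since no member is strictly sub-Gaussian.
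\end{proof}

Write $\M=\M(J)$. Call $F\subset\M$ a \emph{base field} if it is differential, contains $\CC(t)$, and is algebraically closed in $\M$. The algebraic closure in $\M$ of any differential field containing $\CC(t)$ is a base field. Every base field contains the atoms and masses of an algebraic family.

The next lemma is the argument of \citet{ax} and \citet{ros76}, in the form we need. It rests on the following statement \citep[Proposition 4]{ros76}.
\begin{quote}
Let $F\subset\M$ be fields of characteristic zero. Let $\beta_1,\dots,\beta_l\in F$ be linearly independent over $\Q$, and let $U\in\M$ and $V_1,\dots,V_l\in\M\setminus\{0\}$. If $\sum_j\beta_j\,\delta V_j/V_j=\delta U$ for every derivation $\delta$ of $\M$ vanishing on $F$, then $U$ and all the $V_j$ are algebraic over $F$.
\end{quote}

\begin{lemma}[Ax, Rosenlicht]\label{lem:ax}
Let $F$ be a base field and let $u=(u_1,\dots,u_n)$ be analytic on $J$. Suppose that $\td(F(u_1,e^{u_1},\dots,u_n,e^{u_n})/F)<n$. Then the complex span of the lattice
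\[
\Lambda=\{a\in\Z^n:\ e^{a\cdot u}\in F\}
\]
contains a vector $\gamma\ne0$ such that $\gamma\cdot u\in F$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the $\M$-vector space of derivations of $\M$ vanishing on $F$. Consider the linear forms $\eta_i(\delta)=e^{-u_i}\delta(e^{u_i})-\delta u_i$ on $\mathcal D$. They depend only on the values of $\delta$ on a transcendence basis with fewer than $n$ elements. Hence they are linearly dependent over $\M$.

Write $\partial=d/dt$. Since $F$ is differential, $[\partial,\delta]\in\mathcal D$ for all $\delta\in\mathcal D$. Since $\partial e^{u_i}=e^{u_i}\partial u_i$, we have $\partial(\eta_i(\delta))=\eta_i([\partial,\delta])$. Take a relation $\sum\gamma_i\eta_i=0$ with as few terms as possible, and with one coefficient equal to $1$. Applying $\partial$ gives the shorter relation $\sum(\partial\gamma_i)\eta_i=0$. Therefore $\gamma\in\CC^n$.

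Finally, write $\gamma=\sum_j\beta_ja^{(j)}$, with $a^{(j)}\in\Z^n$ and with $\beta_j\in\CC$ linearly independent over $\Q$. Apply the quoted statement to $V_j=e^{a^{(j)}\cdot u}$ and $U=\gamma\cdot u$.
\end{proof}

\begin{lemma}[Reduction to transcendence degree one]\label{lem:descent}
Let $L$ be a subfield of the last field of a tower as in Definition~\ref{def:closed}. If some element of $L$ is transcendental over $\CC(t)$, then $\td(FL/F)=1$ for some base field $F$.
\end{lemma}

\begin{proof}
It suffices to find a differential field $F\supset\CC(t)$ with this property, and then take its algebraic closure in $\M$. Let $j\ge1$ be the least index such that all elements of $L$ are algebraic over $F_j$. Choose $u\in L$ transcendental over $F_{j-1}$. If step $j$ has type (I), take $F=F_{j-1}$.

Otherwise, $F_j/F_{j-1}$ is a Picard--Vessiot extension, since both fields have constants $\CC$. We use its Galois theory \citep[Chapter 1]{vdps}. The Galois group $G$ is a linear algebraic group with fixed field $F_{j-1}$, stabilizers of elements are closed, and $\td(F_j/F_j^H)=\dim H$ for every closed subgroup $H$.

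Some coefficient $b$ of the minimal polynomial of $u$ over $F_j$ is transcendental over $F_{j-1}$. Its $G$-orbit is infinite, so the identity component of $G$ does not fix it. A connected complex linear algebraic group is generated by its closed connected subgroups of dimension one. Hence one such subgroup $H$ moves $b$. Since $H$ is connected, the $H$-orbit of $b$ is infinite, and $b$ is transcendental over $F:=F_j^H$. So is $u$, for otherwise its conjugates over $F_j$, and hence $b$, would be algebraic over $F$. As $\td(F_j/F)=1$, the lemma follows.
\end{proof}

The last lemma is used only for the implication from (ii) to (iii). It handles incommensurable atoms.

\begin{lemma}[Hypersurfaces transverse to an irrational flow]\label{lem:line}
Let $k\supset\CC$ be an algebraically closed field, and let $\omega_1,\dots,\omega_r\in\R$ be linearly independent over $\Q$. Put $D_j=Z_j\,\partial/\partial Z_j$ and $D=\sum_j\omega_jD_j$. If $P\in k[Z_1^{\pm1},\dots,Z_r^{\pm1}]$ is irreducible and $DP$ is invertible modulo $P$, then the exponents of $P$ lie on a line.
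\end{lemma}

\begin{proof}
We may assume $r\ge2$. An invertible monomial change of variables preserves the hypotheses. So we may also assume that the exponents of $P$ have distinct last coordinates. The highest and lowest coefficients of $P$ in $Z_r$ are then units of $\mathcal B=k[Z_1^{\pm1},\dots,Z_{r-1}^{\pm1}]$. Hence the domain $\mathcal A=\mathcal B[Z_r^{\pm1}]/(P)$ is an integral extension of $\mathcal B$.

Let $\zeta\in\mathcal A$ be the class of $Z_r$. The derivation $D_0=\sum_{j<r}\omega_jD_j$ of $\mathcal B$ extends uniquely to every algebraic extension of its fraction field. Applying it to $P(Z_1,\dots,Z_{r-1},\zeta)=0$ gives, in the fraction field of $\mathcal A$,
\[
DP=\psi\,D_rP,\qquad\psi:=\omega_r-D_0\zeta/\zeta .
\]
So $T:=1/\psi=D_rP/DP$ belongs to $\mathcal A$. Since $\mathcal B$ is integrally closed, the minimal polynomial of $T$ over the fraction field of $\mathcal B$ has coefficients in $\mathcal B$. We claim that they lie in $k$.

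Let $k'$ be an algebraic closure of $k(Z_2,\dots,Z_{r-1})$. Consider any $\mathcal B$-embedding of $\mathcal A$ into the algebraically closed field of Puiseux series in $Z_1$ over $k'$. The derivation $D_0$ acts termwise on these series. Write $\zeta=bZ_1^q+\cdots$, with $b\ne0$, $q\in\Q$, and the remaining terms of higher order. Then $\psi$ has nonnegative order, and its constant term is $\omega_r-q\omega_1-D_0b/b$.

Suppose that this term vanishes. Let $b$ have degree $d$ over $k(Z_2,\dots,Z_{r-1})$, and write its norm as a quotient of polynomials $Q_1/Q_2$. Then
\[
Q_2\,D_0Q_1-Q_1\,D_0Q_2=d\,(\omega_r-q\omega_1)\,Q_1Q_2 .
\]
Comparing the coefficients of the lexicographically leading monomial of $Q_1Q_2$ gives $d(\omega_r-q\omega_1)\in\sum_{1<j<r}\Z\omega_j$. This contradicts the independence of the $\omega_j$.

Every conjugate of $T$ thus has order zero in $Z_1$. So the coefficients of its minimal polynomial contain no negative power of $Z_1$. The same argument applies with any $Z_j^{\pm1}$, $j<r$, in place of $Z_1$. This proves the claim, and hence $T\in k\setminus\{0\}$.

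The Laurent polynomial $D_rP-T\,DP$ is a multiple of $P$ whose exponents are among those of $P$. It therefore equals $\beta P$ for some $\beta\in k$. Consequently $a_r=T\,(a\cdot\omega)$ for every $a$ in the lattice generated by the differences of exponents of $P$. Since $a\mapsto a\cdot\omega$ is injective, $a\mapsto a_r$ embeds this lattice in $\Z$. Its rank is at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (iii) implies (i).

\medskip
\noindent\textbf{(i) implies (ii).}
By Lemma~\ref{lem:analytic}, there is an interval $J$ on which $s$ has a closed form and an analytic contact point $\lambda$ exists. Define the following functions of $t$:
\[
z_i=e^{x_i\lambda},\qquad w=\sum_ip_iz_i,\qquad\kappa=\ln w,\qquad m=\frac1w\sum_ip_ix_iz_i .
\]
By \eqref{eq:contact},
\begin{equation}\label{eq:relations}
m=\mu+s\lambda,\qquad\kappa=\mu\lambda+\tfrac12s\lambda^2=\tfrac12(m+\mu)\lambda .
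\end{equation}
Let $L$ be the field generated over $\CC(t)$ by $\lambda$ and all the $x_i$, $p_i$, $z_i$. It contains $w$, $m$ and $\kappa$.

\smallskip
\emph{Step 1: $L$ lies in a tower.}
Let $F$ be the last field of a tower containing $s$. After one more algebraic step, $F$ is a base field. Let $\omega_1,\dots,\omega_r$ be a $\Z$-basis of the additive group generated by the functions $x_i$. The field $F(e^{\omega_1\lambda},\dots,e^{\omega_r\lambda})$ contains $w$ and $m$. By \eqref{eq:relations}, it also contains $\lambda$ and $\kappa$. So Lemma~\ref{lem:ax} applies to the $r+1$ functions $(\omega_1\lambda,\dots,\omega_r\lambda,\kappa)$. The resulting vector $\gamma$ satisfies
\[
\Big(\sum_{j\le r}\gamma_j\omega_j+\gamma_{r+1}\mu\Big)\lambda+\tfrac12\gamma_{r+1}s\lambda^2\in F .
\]
If $\gamma_{r+1}\ne0$, then $\lambda$ is algebraic over $F$, so $\lambda\in F$. If $\gamma_{r+1}=0$, then the span of $\Lambda$ meets the hyperplane $a_{r+1}=0$ nontrivially. Both subspaces are defined over $\Q$, so $\Lambda$ contains some $a\ne0$ with $a_{r+1}=0$. Then $e^{\omega\lambda}\in F$ for $\omega=\sum_ja_j\omega_j\ne0$, and hence $(\omega\lambda)'\in F$.

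In both cases $F\subset F(\lambda)$ is a step of type (I). Adjoining the exponentials $z_i$ one at a time gives further steps of type (I), and the last field contains $L$.

\smallskip
\emph{Step 2: the algebraic case.}
Suppose that $L$ is algebraic over $\CC(t)$. If $u$ and $e^u$ are both algebraic functions, then $u$ is constant, since a pole of $u$ would be an essential singularity of $e^u$. So $\kappa$ and all the $x_i\lambda$ are constant. As $x_2=1$, the functions $\lambda$, $x_i$ and $c:=\kappa/\lambda$ are constant, and (ii) holds.

\smallskip
\emph{Step 3: the transcendental case.}
Otherwise, Lemma~\ref{lem:descent} provides a new base field $F$ with $\td(FL/F)=1$. Let $\delta$ be a nonzero derivation of $FL$ vanishing on $F$. Apply Lemma~\ref{lem:ax} with $n=2$ to any two functions $u_1,u_2$ among $x_1\lambda,\dots,x_N\lambda,\kappa$. It shows that
\begin{align}
&\delta(e^{u_1})/e^{u_1}\ \text{ and }\ \delta(e^{u_2})/e^{u_2}\ \text{ are linearly dependent over }\Q,\label{eq:depQ}\\
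&\delta u_1\ \text{ and }\ \delta u_2\ \text{ are linearly dependent over }\CC.\label{eq:depC}
\end{align}

Suppose that $\delta z_j\ne0$ for some $j$, and rescale $\delta$ so that $\delta z_j=z_j$. By \eqref{eq:depQ}, there are rational numbers $\nu_i$ and $\nu$ with $\delta z_i=\nu_iz_i$ and $\delta w=\nu w$. Here $\nu_j=1$, while $\nu_1=0$ because $z_1=1$. Applying $\delta$ once and twice to $w=\sum_ip_iz_i$ gives
\[
\sum_i\frac{p_iz_i}{w}\,\nu_i=\nu,\qquad\sum_i\frac{p_iz_i}{w}\,\nu_i^2=\nu^2 .
\]
For $t\in J$, the weights $p_iz_i/w$ are positive and sum to one. So the numbers $\nu_i$ have zero variance under these weights, which contradicts $\nu_1\ne\nu_j$.

Hence $\delta z_i=0$ for all $i$. It follows that $\delta m=0$, and that $\delta\lambda\ne0$ because $\delta\ne0$. By \eqref{eq:relations},
\[
\delta(x_i\lambda)=x_i\,\delta\lambda,\qquad\delta\kappa=\tfrac12(m+\mu)\,\delta\lambda=\frac\kappa\lambda\,\delta\lambda .
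\]
Now \eqref{eq:depC}, with $u_1=x_2\lambda=\lambda$, shows that each $x_i$ and $c:=\kappa/\lambda$ are constant on $J$. By analyticity the atoms are constant on $I$. The identity $\kappa=c\lambda$ is \eqref{eq:special}.

\medskip
\noindent\textbf{(ii) implies (iii).}
If $\lambda$ is constant, take $A=2(c-\mu)$ and $B=e^\lambda$ in \eqref{eq:formula}. Suppose that it is not. Let $\omega=(\omega_1,\dots,\omega_r)$ now be a $\Z$-basis of the group generated by the real numbers $x_i-c$, and write $x_i-c=a^{(i)}\cdot\omega$. The functions $\zeta_j=e^{\omega_j\lambda}$ are algebraically independent over $\CC$, because distinct real exponentials are linearly independent on any interval.

Let $k$ be the algebraic closure of $\CC(t)$ in an algebraic closure of $\M$. Then $\td(k(\zeta)/k)\ge r-1$. By \eqref{eq:special}, the nonzero Laurent polynomial $f=\sum_ip_iZ^{a^{(i)}}-1$ vanishes at $\zeta$. The ideal of Laurent polynomials over $k$ vanishing at $\zeta$ is therefore prime of height one. It is generated by an irreducible $P$, and we write $f=PQ$.

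With $D$ as in Lemma~\ref{lem:line}, equations \eqref{eq:special} and \eqref{eq:formula} give
\[
Q(\zeta)\,(DP)(\zeta)=(Df)(\zeta)=K'(\lambda)-c=c-\mu\in k\setminus\{0\}.
\]
So $DP$ is invertible modulo $P$. By Lemma~\ref{lem:line}, $P$ is a monomial times a nonconstant polynomial in a single monomial $Z^a$, with $a\ne0$. Hence $B=e^{(a\cdot\omega)\lambda}$ is algebraic. By \eqref{eq:formula}, $s=A/\ln B$ with $A=2(a\cdot\omega)(c-\mu)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:segment}]
Suppose first that every $X_t$ with $t\in J$ is strictly sub-Gaussian. The third cumulant is then the zero polynomial in $t$. Its coefficient of $t^3$ is $2(\sum_iv_ix_i)^3$, so (a) holds. The mean is constant, and $s=\Var[X_t]$ is affine. If $N=3$, put $d_i=x_i-\mu$. Taking the expectation of $\prod_i(X_t-\mu-d_i)=0$ gives
\[
0=\E[(X_t-\mu)^3]=(d_1+d_2+d_3)\Var[X_t]+d_1d_2d_3 .
\]
The variance is not constant, since a law on three given points is determined by its first two moments. So $d_1+d_2+d_3=d_1d_2d_3=0$, and the support is $\{\mu-a,\mu,\mu+a\}$.

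Otherwise, Theorem~\ref{thm:main} gives \eqref{eq:special} on a subinterval of $J$. After shifting $t$, we may assume that this subinterval contains $0$. Put $y_i=x_i-c$, and for $u\in\R^N$ define
\[
f_u(\lambda)=\sum_iu_i(e^{\lambda y_i}-1),\qquad g_u(\lambda)=\sum_iu_iy_i(e^{\lambda y_i}+1).
\]
Equations \eqref{eq:special} and \eqref{eq:formula} give
\begin{equation}\label{eq:linear}
f_{p+tv}(\lambda(t))=g_{p+tv}(\lambda(t))=0 .
\end{equation}
Let $V$ be the plane spanned by $p$ and $v$.

\medskip
\noindent\textbf{Case when $\lambda$ is constant.}
Then $f_u(\lambda)=g_u(\lambda)=0$ for all $u\in V$. Taking $u=v$ gives (b). By \eqref{eq:formula}, $s$ is affine on the subinterval, and hence on $J$ because $s\in\M(J)$.

If $N=3$, the linear forms $u\mapsto f_u(\lambda)$ and $u\mapsto g_u(\lambda)$ vanish on the same plane, so they are proportional. This means that $y_i\coth(\lambda y_i/2)$ has the same value for all $y_i\ne0$. The function $y\mapsto y\coth(\lambda y/2)$ is even and strictly monotone on $(0,\infty)$. So all nonzero $|y_i|$ are equal, which is (c).

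\medskip
\noindent\textbf{Case when $\lambda$ is not constant.}
By \eqref{eq:linear}, $f_pg_v-f_vg_p$ vanishes on an interval, and hence identically. The map $u\mapsto f_u$ is injective on $V$. Indeed, otherwise each $f_{p+tv}$ would be a nonzero multiple of $f_p$, and $\lambda(t)$ would stay in the discrete zero set of $f_p$. So the meromorphic function $\rho=g_u/f_u$ is the same for all nonzero $u\in V$.

Since $f_p$ has a nonzero real root, $y_1<0<y_N$. If $u\in V$ has a nonzero entry at an index with $y_i>0$, then $\rho(+\infty)$ is the largest such $y_i$. Taking $u=p$ gives $\rho(+\infty)=y_N$. Choose a nonzero $u^-\in V$ with $u^-_N=0$. It must then vanish at every index with $y_i>0$. In the same way, $\rho(-\infty)=y_1$, and some nonzero $u^+\in V$ vanishes at every index with $y_i<0$.

The vectors $u^+$ and $u^-$ are independent, since otherwise $f_{u^+}=0$. After rescaling them, $p=u^++u^-$. Computing $\rho(+\infty)$ with $u^-$ and $\rho(-\infty)$ with $u^+$ gives
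\[
y_N=\frac{\sum_{y_i<0}p_i|y_i|}{\sum_{y_i<0}p_i}\le|y_1|=\frac{\sum_{y_i>0}p_iy_i}{\sum_{y_i>0}p_i}\le y_N .
\]
Equality holds throughout. So all nonzero $|y_i|$ are equal, which is (c).
\end{proof}

\section{Proofs for Section~\ref{sec:three}}\label{app:three}

Part (i) uses the reflection symmetry of $K$. The same symmetry supplies the explicit contact point in \citet{bma} and \citet{ama}.

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
\textbf{(i)} If $p_1=p_2$, then $s_*$ is the variance, and the law is strictly sub-Gaussian exactly when $p_1\ge\frac16$ \citep[Theorem 3.1]{ama}. Assume now that $p_1\ne p_2$, and put
\[
\theta=\tfrac12\ln(p_2/p_1),\qquad b=2\sqrt{p_1p_2},\qquad\varphi(\tau)=\ln(p_3+b\cosh\tau),\qquad\Phi(u)=\varphi(\sqrt u).
\]
Then $K(\lambda)=\varphi(\lambda+\theta)$, $\Phi(\theta^2)=0$ and $s_*=\mu/\theta=2\Phi'(\theta^2)$. Therefore
\[
\mu\lambda+\tfrac12s_*\lambda^2-K(\lambda)=G\big((\lambda+\theta)^2\big),\qquad G(u):=\Phi'(\theta^2)(u-\theta^2)-\Phi(u).
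\]
We have $G(\theta^2)=G'(\theta^2)=0$. Taking $\lambda=-2\theta$ gives $h(-2\theta)=s_*$. So $\sopt\ge s_*$, with equality if and only if $G\ge0$ on $[0,\infty)$. The left side of \eqref{eq:region} equals $-4G(0)$. It remains to show that $G(0)\ge0$ implies $G\ge0$.

For $\tau>0$, we have $4\tau^3\Phi''(\tau^2)=\tau\varphi''(\tau)-\varphi'(\tau)$. The right side vanishes at $0$, tends to $-1$ at infinity, and has derivative $\tau\varphi'''(\tau)$, where
\begin{equation}\label{eq:third}
\varphi'''(\tau)=\frac{b\sinh\tau\,\big(p_3^2-2b^2-p_3b\cosh\tau\big)}{(p_3+b\cosh\tau)^3}.
\end{equation}
On $(0,\infty)$, this expression is either negative throughout, or positive and then negative. So there is $u_0\ge0$ such that $G''=-\Phi''$ is negative on $(0,u_0)$ and positive on $(u_0,\infty)$.

If $\theta^2\le u_0$, strict concavity gives $G(0)<0$. Thus $G(0)\ge0$ forces $\theta^2>u_0$. Convexity then gives $G\ge0$ on $[u_0,\infty)$. On $[0,u_0]$, the function $G$ is concave and nonnegative at both ends, so it is nonnegative there too.

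\medskip
\noindent\textbf{(ii)} Suppose that $s$ has a closed form on an interval of a segment, and apply Proposition~\ref{prop:segment} with $N=3$. In case (a), the mean is $0$ and $s=\Var[X_t]=2p_1=s_*$. In the other cases, \eqref{eq:special} holds on a subinterval with $c=0$. It reads $p_1e^{-\lambda}+p_2e^\lambda=p_1+p_2$, and since $\lambda\ne0$ it gives $\lambda=\ln(p_1/p_2)$. Then \eqref{eq:formula} gives $s=s_*$ again. By part (i), the segment meets $\mathcal R$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arbel et~al.(2020)]{amn}
J.~Arbel, O.~Marchal and H.~D. Nguyen. On strict sub-Gaussianity, optimal proxy variance and symmetry for bounded random variables. \emph{ESAIM: Probability and Statistics}, 24:39--55, 2020.

\bibitem[Atouani et~al.(2025)]{ama}
S.~Atouani, O.~Marchal and J.~Arbel. Optimal sub-Gaussian variance proxy for 3-mass distributions. arXiv:2510.06132, 2025.

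\bibitem[Ax(1971)]{ax}
J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.

\bibitem[Barreto et~al.(2024)]{bma}
M.~Barreto, O.~Marchal and J.~Arbel. Optimal sub-Gaussian variance proxy for truncated Gaussian and exponential random variables. arXiv:2403.08628, 2024.

\bibitem[Berend and Kontorovich(2013)]{berend}
D.~Berend and A.~Kontorovich. On the concentration of the missing mass. \emph{Electronic Communications in Probability}, 18, 2013.

\bibitem[Buldygin and Kozachenko(1980)]{bk}
V.~V. Buldygin and Yu.~V. Kozachenko. Sub-Gaussian random variables. \emph{Ukrainian Mathematical Journal}, 32:483--489, 1980.

\bibitem[Buldygin and Moskvichova(2013)]{bm}
V.~V. Buldygin and K.~K. Moskvichova. The sub-Gaussian norm of a binary random variable. \emph{Theory of Probability and Mathematical Statistics}, 86:33--49, 2013.

\bibitem[Jaoui and Kirby(2025)]{jk}
R.~Jaoui and J.~Kirby. Integration in finite terms and exponentially algebraic functions. arXiv:2510.26248, 2025.

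\bibitem[Kahane(1960)]{kahane}
J.-P. Kahane. Propri\'et\'es locales des fonctions \`a s\'eries de Fourier al\'eatoires. \emph{Studia Mathematica}, 19:1--25, 1960.

\bibitem[Kearns and Saul(1998)]{ks}
M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference. In \emph{Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence}, 1998.

\bibitem[Marchal and Arbel(2017)]{ma}
O.~Marchal and J.~Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electronic Communications in Probability}, 22, 2017.

\bibitem[Nishioka(1988)]{nishioka}
K.~Nishioka. A note on the transcendency of Painlev\'e's first transcendent. \emph{Nagoya Mathematical Journal}, 109:63--67, 1988.

\bibitem[Rosenlicht(1969)]{ros69}
M.~Rosenlicht. On the explicit solvability of certain transcendental equations. \emph{Publications Math\'ematiques de l'IH\'ES}, 36:15--22, 1969.

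\bibitem[Rosenlicht(1976)]{ros76}
M.~Rosenlicht. On Liouville's theory of elementary functions. \emph{Pacific Journal of Mathematics}, 65(2):485--492, 1976.

\bibitem[van der Put and Singer(2003)]{vdps}
M.~van der Put and M.~F. Singer. \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.

\bibitem[Zong and Song(2026)]{zs}
X.-L. Zong and W.~Song. No Liouvillian formula for the relative entropy of entanglement of two qubits. arXiv:2612.41314, 2026.

\end{thebibliography}

\end{document}
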